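# Capacity–Delay Scaling for Broadcast in Asynchronous Cell Networks with Arbitrary IID Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all-to-all broadcast among $N$ mobile nodes in a cell partitioned network whose cells are activated by independent Poisson clocks. At each activation, node positions are redrawn from an arbitrary joint law. We show that the capacity–delay tradeoff is determined, up to a small factor in rate and in delay, by the expected number of disjoint time-respecting paths between the worst pair of nodes. The converse allows network coding and knowledge of the future. It is matched by a causal scheme that only stores and forwards packets. When the number of cells and the delay are polynomial in $N$, the factor is $O(d\log^{12}N)$ if a cell holds at most $d$ nodes, and $O(N^\varepsilon)$ for every fixed $\varepsilon>0$ at any density. In this regime, neither coding nor prediction of mobility improves the scaling exponents. Unlike under uniform mobility, the tradeoff can be polynomial. The scheme is centralized and knows the mobility law, and we do not claim that it is computationally efficient.

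## I. Introduction

Vehicles that share control information need every packet to reach every other vehicle, at a high rate and with little delay. Talak, Karaman and Modiano [1] studied this problem when each node repeatedly moves to a uniformly random cell. They found that flooding packets one at a time nearly attains both capacity and minimum delay, so that broadcast has almost no capacity–delay tradeoff.

Their argument depends on uniformity. Vehicles may instead keep to assigned areas, gather at hot spots or move in groups. The fastest routes may then have little capacity, and many packets must be in transit at once. This raises two questions. What is the best delay at a given rate for a general mobility law? Does attaining it require network coding or prediction of future meetings?

We answer both, up to the factors in Table I, for every independent and identically distributed (IID) mobility law. We keep the interference rule of [1], but activate cells by Poisson clocks rather than in synchronous slots.

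Let $F(t)$ be the expected number of packets that the worst-connected source could send to a single destination in time $t$, if it had the network to itself and knew the future. Define
$$\tau(\Lambda)=\inf\{t>0:\ F(t)\ge 1+\Lambda t\}.\tag{1}$$
We show that the optimal broadcast delay at rate $\lambda$ per node is essentially $\tau(N\lambda)$.

**Table I. Rate and average delay.** There are $C$ cells, $\tau=\tau(N\lambda)$ is finite, and $L=\log_2(2NC\tau)$.

| Schemes | Network | Result |
|---|---|---|
| Coded, future known | Any | Delay $\overline D$ at rate $\lambda$ requires $\tau(N\lambda/72)\le72\overline D$ (Theorem 1) |
| Causal, uncoded, centralized | At most $d$ nodes per cell | Rate $\lambda/G$ and delay $G\tau$, with $G=O(dL^{12})$ (Theorem 5) |
| Causal, uncoded, centralized | Any density | The same, with $G=N^\varepsilon L^{c(\varepsilon)}$ (Theorem 5) |

There are two difficulties. First, the paths counted by $F$ are chosen in hindsight and may depend on lucky meetings that never recur. Second, $F$ treats one destination at a time. In a dense network, one transmission must serve many destinations, and the packet must be chosen before it is known which of them it will reach.

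### A. Previous Work

Mobility increases unicast capacity [2] at a cost in delay [3], and this cost depends on the spatial law [4]. For broadcast, the analysis in [1] builds on single-packet flooding bounds [5]. Dissemination of many packets has been analyzed on the complete graph [6], under particular mobility models [7], and with coding [8]. When the transmitters are fixed in advance, coding attains the cut bound of the time-expanded network [9], [10]. This does not show what uncoded schemes can do, or how to choose the transmitter in a crowded cell.

The closest result is by Emdin, Guerraoui and Paramonov [11], [12]. In static undirected wired graphs, they show that routing completes a broadcast within a factor $O(\log N)$ of the time-expanded cut bound. They use a hierarchy of shrinking terminal sets, following Chuzhoy, Parter and Tan [13]. We borrow this hierarchy and its random bipartition, and our factors are larger than theirs. Their proof reuses fixed paths and has one receiver per transmission. Neither feature is available here.

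We also use random start delays [14]. Appendix A draws on population splitting [15], speculative simulation [16] and binary indexing [17]. The hub stages of Section V are related to the spiders of [18].

### B. Organization

Section II gives the model, and Section III the converse. Section IV turns paths chosen in hindsight into causal rules. Section V builds the hierarchy, and Section VI the scheme. Section VII exhibits a polynomial tradeoff, and Section VIII concludes.

## II. System Model

There is a set $V$ of $N\ge2$ nodes. Each of $C$ cells has an independent Poisson clock of rate $1$. When a clock rings, all positions are drawn afresh from a fixed joint law. The nodes in the ringing cell form a *contact*. One of them may transmit one packet, which all the others receive.

The set $K\subseteq V$ of these nodes is the *type* of the contact. Contacts of different types form independent Poisson processes of rates $Cq_K$, where $\sum_Kq_K=1$. The joint law is unrestricted. For example, placing one random pair together and all other nodes alone gives any network of pairwise Poisson meetings, up to a change of time scale.

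Packets arrive at each node as an independent Poisson process of rate $\lambda$. Buffers are unlimited. A packet's delay lasts until every node has decoded it. The *average delay* $\overline D$ is the upper limit, as $t\to\infty$, of the expected total delay of the arrivals in $[0,t]$ divided by $N\lambda t$.

In a *general scheme*, a node may transmit any packet-sized function of its data, and all future arrivals and contacts are known. Decoding is error-free. Control information is free, but the schedule and the decoding times do not depend on the payloads. A *causal store-and-forward scheme* transmits only unaltered packets. Its central scheduler knows the mobility law, the past and the current contact.

A *journey* from $u$ to $v$ is a sequence of contacts in increasing time order such that the first contains $u$, consecutive ones intersect, and the last contains $v$. It may be empty if $u=v$. Journeys are *disjoint* if they share no contact. Set
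$$F(t)=\min_{u\ne v}\mathbb E\big[\text{maximum number of disjoint journeys from }u\text{ to }v\text{ in }[0,t]\big].$$
This function is continuous, and $F(jt)\ge jF(t)$ for positive integers $j$. Reversing time preserves the law of the contact process and reverses every journey.

## III. Fundamental Limit on Capacity and Delay

> **Theorem 1.** If a general scheme has average delay $\overline D<\infty$ at rate $\lambda>0$, then $\tau(N\lambda/72)\le72\overline D$.

*Proof.* Write $D=\overline D$ and $\Lambda=N\lambda$. In some window of length $D$, the set $X$ of arrivals has expected total delay at most $2\Lambda D^2$. In expectation, at least $3\Lambda D/4$ of these packets therefore have delay at most $8D$.

Consider the period of length $9D$ that starts with this window. Let $r_v$ be the largest number of packets of $X$ whose origins can be joined to $v$ by disjoint journeys in this period. By Menger's theorem, some set of $r_v$ packets and contacts meets all such journeys. Fix the payloads outside $X$. The data at $v$ is then a function of $r_v$ packet-sized strings, so $v$ decodes at most $r_v$ packets of $X$. Hence $\mathbb E r_v\ge3\Lambda D/4$.

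For $u\ne v$, use the same $X$ with two independent contact processes, one for $u$ and one for $v$. Reverse the first and follow it by the second. This gives at least $r_u+r_v-|X|$ disjoint journeys from $u$ to $v$. Thus $F(18D)\ge\Lambda D/2$.

Next let $p_{xv}$ be the probability of a journey from $x$ to $v$ within time $8D$. Arrivals are independent of contacts, so the average of $p_{xv}$ over $x$ is at least $3/4$. Some $x$ therefore has $p_{xu}+p_{xv}\ge3/2$, and time reversal gives $F(16D)\ge1/2$.

Together these give $F(72D)\ge4F(18D)\ge2\max(1,\Lambda D)\ge1+\Lambda D$. ∎

## IV. Couriers in a Contact Process

In Sections IV and V and in the Appendix, time is rescaled so that type $K$ has rate $q_K$.

A *courier* is a randomized rule that runs for a bounded duration. At time $t$ it sets a *request* $r_K(t)\in[0,1]$ for each type, based on its own past. It *claims* a contact of type $K$ at time $t$ with probability $r_K(t)$. Its *load* on $K$ is $\mathbb E\int r_K(t)\,dt$. It may output one journey made of contacts that it claimed.

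A packet assigned to a courier is transmitted in every claimed contact in which some node holds it. If the start of the output journey held the packet, then its end receives it.

A *fleet* is a finite list of couriers with nonnegative weights. Running it launches an independent Poisson number of independent copies of each courier, with mean equal to the weight. Its outputs thus form a Poisson process. Its load is the weighted sum of the loads.

Many couriers can share one contact process by *stacking*. Take Poisson points $(t,K,h)$, $h\ge0$, with intensity $q_K\,dt\,dh$. At each time, stack the requests for $K$ as disjoint intervals of heights, starting from $0$, and give each point to the owner of its interval. The couriers have the same joint law as with private contact processes, and no point is given twice. The points with $h\le m$ form a contact process sped up by a factor $m$.

Hence couriers of duration $H$ with total request $X_K(t)$ can be run on a contact process of length $mH$, except with probability at most
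$$\mathbb E\int_0^H\sum_Kq_K\,(X_K(t)-m)^+\,dt.\tag{2}$$
This slowdown does not increase loads.

> **Lemma 1.** Independent couriers or fleets, with durations at most $H\ge1$ and total load at most $H$ on every type, can be run on a contact process of length $O(H\log(2H/\delta))$, except with probability $\delta$.

*Proof.* Delay each courier independently and uniformly in $[0,H]$. Then $X_K(t)$ is a sum, or a Poisson sum, of independent terms in $[0,1]$, with mean at most $1$. So $\mathbb E(X_K(t)-m)^+\le\mathbb Ee^{X_K(t)-m}\le e^{2-m}$. Apply (2). ∎

The next result is proved in Appendix A. It replaces $\beta$ journeys chosen in hindsight by one causal courier with about a $1/\beta$ share of the contacts.

> **Theorem 2.** Fix finitely many node sets, called *roots*. Let $\Gamma$ be a random family of disjoint journeys in a contact process of length $H\ge1$, each attached to a root in which it starts. The family may depend on the whole process and on extra randomness. Let $\beta_\rho$ be the expected number attached to root $\rho$, and $f(z)$ the expected number ending at $z$.
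>
> There are numbers $a_\rho(K)\ge0$ with $\sum_\rho a_\rho(K)\le1$ such that every set $I$ of roots with $\beta(I)=\sum_{\rho\in I}\beta_\rho\ge2$ has a courier with the following properties.
> 1. Its duration is $O(H\log^4 2H)$. Its load on $K$ is at most $O(H\log2H)\sum_{\rho\in I}a_\rho(K)/\beta(I)$.
> 2. With probability at least $1/2$, it outputs a journey starting in a root of $I$. It outputs one ending at $z$ with probability at most $8f(z)/\beta(I)$.
> 3. It requests $K$ only if $\Gamma$ uses type $K$ with positive probability, and only while $K$ meets a root of $I$ or a contact already claimed.

## V. Delivery Hierarchies

Suppose that $F(T_0)\ge k$ for an integer $k\ge64$. In this section $L=\log_2(2NT_0)$. "With high probability" (w.h.p.) means that the failure probability can be made any fixed inverse power of $NT_0$.

By Theorem 2 there is a $T=O(L^4T_0)$, with $T\geq T_0$, such that every pair $u\ne v$ has a *pair courier*. It has duration at most $T$ and load at most $T/k$, and it outputs a journey from $u$ to $v$ with probability at least $1/2$. Fix a node $s$. The pair courier from $x$ to $s$ is the *probe* of $x$. A fleet has *cost* $\kappa$ if its durations are at most $\kappa T$ and its loads are at most $\kappa T/k$.

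A *stage* is a stochastic matrix $P$ on $V$ together with a set of *active* nodes. Inactive nodes have $P(x,x)=1$. We call $u$ a *supplier* of $x$ if $P(x,u)>0$. A *chain* of stages $P_1,\dots,P_n$ *maps $U$ into $W$* if $(P_1\cdots P_n)(x,W)=1$ for all $x\in U$. To *execute* a stage is to give $k$ packets to every node whose suppliers all hold them. If a chain maps $V$ into $W$ and all of $W$ holds the packets, executing the stages in reverse order completes the broadcast.

A stage is *direct, of cost $\kappa$*, if some fleet of cost $\kappa$ outputs on average $P(x,u)$ journeys from $u$ to $x$, for every active $x$ and every $u$. To execute it, run the fleet $O(L)$ times for each packet. By Lemma 1, this succeeds w.h.p. in time $O(\kappa L^2T)$. All costs below are polynomial in $NT_0$.

> **Lemma 2.** Let $W$ be partitioned into $A$ and $Z$. Suppose a contact process of length $H\ge T$ contains a random family of disjoint journeys from $A$ to $Z$. Suppose its expected size is at least $k|W|/32$, and at most $k$ journeys end at each node in expectation. Then a direct stage of cost $O(L^4H/T)$ maps $W$ into a subset that contains $A$ and has size at most $(1-2^{-10})|W|$.

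*Proof.* Apply Theorem 2 with the single root $A$. The probability $p_z$ of an output ending at $z$ is at most $256/|W|$, and $\sum_zp_z\ge1/2$. So at least $|W|/1024$ nodes have $p_z\ge1/(4|W|)$. Make these nodes active, and let $P(z,\cdot)$ be the law of the start given the end $z$. Give the courier weight $4|W|$, and discard surplus outputs at random. ∎

### A. Sparse Networks

> **Theorem 3.** If every contact has at most $d$ nodes, a chain of $O(L)$ direct stages of cost $O(dL^5)$ maps $V$ into $\{s\}$.

*Proof.* It suffices to verify the hypothesis of Lemma 2, with $s\in A$ and $H=O(dLT)$, for every $W\ni s$ with $|W|\ge2$.

Launch $k$ independent probes from each $x\in W\setminus\{s\}$, with uniform delays in $[0,T]$. A probe's *reach* consists of its origin and the members of its claimed contacts. All probes are initially *live*. When the reach of a live probe comes to include $s$, pair it with $s$ and retire it. Otherwise, when its reach comes to meet that of a live probe with a different origin, pair it with one such probe and retire both.

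Every probe is retired with probability at least $1/2$. Put $s$ in $A$ and split the rest of $W$ uniformly at random. A retired probe has its origin in $Z$ and its partner's origin in $A$ with probability at least $1/4$. Fix a split with at least $k(|W|-1)/8$ such pairs in expectation.

Live probes with different origins have disjoint reaches. So the live probes that request $K$ have at most $d$ origins. Let $X^x_K(t)$ be the total request of the probes from $x$. The live request is at most $d\max_xX^x_K(t)$. As in Lemma 1, its expected excess over $dm$ is at most $dNe^{2-m}$.

Stack the live requests from $A$, the live requests from $Z$, and the requests of retired probes on three independent point processes. By (2) with $m=O(L)$, the first two groups run on independent contact processes of length $O(dLT)$, except with probability $1/16$.

Follow the first process by the reversal of the second. Each counted pair gives a journey from $A$, through the node where the pair met, to $Z$. These journeys are disjoint, and at most $k$ end at any node. Their expected number is at least $k(|W|-1)/16\ge k|W|/32$. ∎

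### B. Networks of Arbitrary Density

Disjoint journeys do not suffice when contacts are large. In a single cell containing all nodes, they would waste a factor $N$. We need a stage in which many nodes share a transmission.

Fix $\varepsilon\in(0,1]$, let $\mu=N^{\varepsilon/7}$, and assume $k\ge400\mu$. The notation $\tilde O$ hides a power of $L$ whose exponent depends only on $\varepsilon$.

A *stopped probe* of $x$ has a set $R_x$ of types, called its *region*. It first draws a random subset $R\subseteq R_x$. It then runs the probe of $x$ until it claims a contact whose type is outside $R$. This contact is *final*, and the earlier ones are *ordinary*. Let $\nu_x(K)$ be the probability of a final contact of type $K$. The load bound gives
$$\nu_x(K)\le\bar\nu(K):=q_KT/k.$$

> **Definition.** A *hub stage* consists of:
> 1. a stopped probe for each active node, with each type lying in $O(\mu^3)$ regions;
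> 2. a set $\mathcal H$ of types with $1/\nu_x(\mathcal H)=\tilde O(1)$ for all active $x$;
> 3. a *supply fleet* of cost $\tilde O(\mu^3)$ that outputs, for each $K\in\mathcal H$, on average $\bar\nu(K)$ journeys whose last contact has type $K$.
>
> Let $\sigma_K$ be the law of the start of such a journey. The row $P(x,\cdot)$ is obtained by drawing $K\in\mathcal H$ with probability $\nu_x(K)/\nu_x(\mathcal H)$, and then a node from $\sigma_K$.

Any number of nodes may share a final type. The following is proved in Appendix B.

> **Lemma 3.** A hub stage can be executed w.h.p. in time $\tilde O(\mu^3T)$.

A chain is *admissible* if it has $\tilde O(1)$ stages, each a hub stage or a direct stage of cost $\tilde O(\mu^6)$.

Such stages can be *restricted*. Let $1/\eta=\tilde O(1)$, and suppose some active nodes satisfy $P(x,S)\ge\eta$. Then there is a stage of the same kind with just these nodes active and all their suppliers in $S$. For a direct stage, scale the fleet by $1/\eta$ and discard outputs as needed. For a hub stage, keep the types with $\sigma_K(S)\ge\eta/2$, scale the supply fleet by $2/\eta$, and discard outputs as needed. The kept types carry at least a fraction $\eta/2$ of $\nu_x(\mathcal H)$.

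> **Lemma 4.** Suppose an admissible chain $P_1,\dots,P_n$ maps $V$ into $W_0$. If $|W|\ge\max(100,|W_0|/\mu)$, then another admissible chain maps $W$ into a set of size at most $(1-2^{-10})|W|$. Its hidden exponents depend only on those of the given chain.

*Proof.* Let $\pi=P_1\cdots P_n$. Choose a representative $u(K)\in K$ for each nonempty type, with $u(K)=s$ whenever $s\in K$.

*Step 1: spreading each node of $W$ over $W_0$.* Let $J=\lceil400\mu\rceil$. For $y\in W_0$, define
$$V_y=\{K:\ s\notin K,\ \pi(u(K),y)\ge1/J\}.$$
Each type lies in at most $J$ of these sets.

We treat the nodes $z\in W\setminus\{s\}$ in turn, and each selects some nodes of $W_0$. A node becomes *popular* once $100J^2$ nodes have selected it.

For a given $z$, start with $Y_1=\emptyset$. Let $\nu^i$ be the final-type distribution of its probe when stopped outside $R^i=\bigcup_{y\in Y_i}V_y$, and put
$$a_i(y)=\sum_{K\not\ni s}\nu^i(K)\,\pi(u(K),y).$$
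Obtain $Y_{i+1}$ by adding to $Y_i$ every non-popular $y$ with $a_i(y)>1/J$. Node $z$ selects $Y_J$, which has at most $J^2$ elements. Its stopped probe uses $R^i$ for a uniform $i\le J$, and its region is $R^J$.

At most $|W|/100$ nodes become popular, and each type lies in at most $100J^3$ regions. If $y\in Y_i$, then $a_i(y)\le1/J$. So a node that never becomes popular has $a_i(y)>1/J$ for at most one $i$, and
$$\frac1J\sum_{i=1}^Ja_i(y)\le\frac2J.\tag{3}$$

These probes define a hub stage $P_0$ in which $\mathcal H$ contains all nonempty types. Indeed, $\nu_z(\mathcal H)\ge1/2$, because types containing $s$ are always final. The supply courier requests every type for one unit of time, halts at its first contact $K$, and outputs it as a journey from $u(K)$. Its weight is $T/(k(1-e^{-1}))$.

*Step 2: a stopped walk.* Put one unit of mass on each node of $W$, and move it by $P_0,P_1,\dots,P_n$ subject to three rules.

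- Before each stage and after the last, stop the mass at $s$ and at every node holding more than $100$ units. Let $\delta_j\le100$ be the mass that remains before stage $j$.
- In a hub stage $j$, call $K\in\mathcal H_j$ *heavy* if $\sum_x\delta_j(x)\nu_x(K)\ge20000(n+1)\bar\nu(K)$, where the sum is over active nodes. Stop the mass that draws a heavy type.
- After the last stage, also stop the mass at popular nodes.

The remaining mass *survives*. At most $3|W|/100$ nodes are places where mass stops.

*Step 3: at least half the mass stops.* For each hub stage $j$, sample each active $x$ independently with probability $\delta_j(x)/(400(n+1))$, and call the sample $A_j$. Let $\mathcal H_j'$ consist of the heavy types with $\sum_{x\in A_j}\nu_x(K)\ge\bar\nu(K)$.

For a heavy type, this sum has terms at most $\bar\nu(K)$ and mean at least $50\bar\nu(K)$. By Chebyshev's inequality, the type is omitted from $\mathcal H'_j$ with probability at most $50/49^2$. The samples have expected total size at most $|W|/400$. By Markov's inequality, we can fix samples of total size at most $|W|/100$ for which at most $|W|/10$ mass stops at omitted types.

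Let $A$ consist of the samples and the nodes where mass stops. Then $|A|\le|W|/25$. At least $2|W|/5$ mass stops at a node of $A$ or at a type in the corresponding $\mathcal H_j'$.

The stopped probes of $A_j$, each with weight $1$, give a supply fleet for $\mathcal H_j'$ after one change. Multiply their final requests for $K\in\mathcal H_j'$ by $\bar\nu(K)/\sum_{x\in A_j}\nu_x(K)$, and their other final requests by $0$. Each probe simulates the removed part privately and halts without output if a simulated contact occurs. The output means are then $\bar\nu(K)$. The final load is at most $T/k$, and the ordinary load is $O(\mu^3T/k)$.

Let $\eta=1/(20(n+1))$ and $S_{n+1}=A$. For $j=n,\dots,0$, obtain $S_j$ from $S_{j+1}$ by adding:

- if stage $j$ is a hub stage, its active nodes with $\nu_x(\mathcal H_j')\ge\eta\,\nu_x(\mathcal H_j)$;
- all other nodes with $P_j(x,S_{j+1})\ge\eta$.

The new nodes of the first kind form a hub stage with suppliers in $A_j$. Those of the second kind form a restriction of $P_j$. Together, these two stages map $S_j$ into $S_{j+1}$ and fix all other nodes. We obtain an admissible chain that maps $W$ into $A\cup(W\setminus S_0)$.

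A walker outside $S_j$ draws a type in $\mathcal H_j'$ or enters $S_{j+1}$ with probability at most $2\eta$. So a walker that starts outside $S_0$ stops in $A$ or in some $\mathcal H_j'$ with probability at most $1/10$. It follows that $|W\cap S_0|\ge3|W|/10$, and the new set has size at most $0.74|W|$.

*Step 4: at least half the mass survives.* Let $g_U(y)$ be the surviving mass at $y$ that started in $U\subseteq W$. By (3), each starting node contributes at most $4/J\le1/(100\mu)$ to it. For a uniform partition of $W$ into $A$ and $Z$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_y|g_A(y)-g_Z(y)|\le\sum_{y\in W_0}\sqrt{\frac{g_W(y)}{100\mu}}\le\frac{|W|}{10}.$$
We can therefore fix a partition with $\sum_y\min(g_A(y),g_Z(y))\ge|W|/5$.

Start a Poisson number of independent walkers, with mean $k$, at each node of $A$. Appendix C shows that w.h.p. the survivors can follow disjoint journeys in a contact process of length $\tilde O(\mu^6T)$. Do the same independently for $Z$, reverse that process, and append it. At each $y$, join as many $A$-walkers to $Z$-walkers as possible.

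The two counts at $y$ are Poisson with means $kg_A(y)$ and $kg_Z(y)$. The expected number of joined pairs is thus at least
$$\frac{k|W|}5-2\sqrt{k|W||W_0|}\ge\frac{k|W|}{10}.$$
After discarding the failure event, at least $k|W|/32$ remain in expectation, again by Cauchy–Schwarz. Lemma 2 now gives a direct stage of cost $\tilde O(\mu^6)$. ∎

> **Theorem 4.** For any contact law, if $k\ge400\mu$, an admissible chain maps $V$ into a set of fewer than $100$ nodes.

*Proof.* Start with the empty chain and $W_0=V$. Apply Lemma 4 repeatedly, beginning with $W=W_0$, until $|W|<\max(100,|W_0|/\mu)$. This takes $O(L)$ applications. All of them use the same given chain, so the hidden exponents do not accumulate.

Append the resulting chains to the given one, and repeat with the new $W_0$. At most $\lceil7/\varepsilon\rceil$ such rounds are needed. The final exponents therefore depend only on $\varepsilon$. ∎

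## VI. FCFS Batch Scheme

Time is divided into frames of equal length, and packets are served first-come-first-served (FCFS). Let $W$ be the set into which the chain of Theorem 3 or 4 maps $V$.

> **FCFS batch scheme.** In each frame:
> 1. Select the $k$ oldest waiting packets, or all of them if there are fewer.
> 2. Send each to every node of $W$, using $O(L)$ pair couriers and Lemma 1.
> 3. Execute the stages in reverse order.
> 4. If every node now has all selected packets, remove them from the queue.

We return to the time units of Section II.

> **Theorem 5.** Consider any mobility law and any $\lambda>0$ with $\tau=\tau(N\lambda)<\infty$, and let $L=\log_2(2NC\tau)$. A centralized causal store-and-forward scheme achieves rate $\lambda/G$ with average delay at most $G\tau$, where:
> 1. $G=O(dL^{12})$ if every contact has at most $d$ nodes;
> 2. $G=N^\varepsilon L^{c(\varepsilon)}$ in general, for every fixed $\varepsilon>0$.

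*Proof.* We have $F(\tau)\ge\lfloor1+N\lambda\tau\rfloor\ge\max(1,N\lambda\tau)$. Multiply both the horizon and this integer by $64$ in the first case, or by $\lceil400\mu\rceil$ in the second, to obtain $T_0$ and $k$. This changes $L$ by at most a constant factor.

In the first case, Steps 2 and 3 take $O(L)\cdot O(dL^7T)=O(dL^{12}T_0)$ rescaled time. In the second, they take $\tilde O(\mu^6T_0)$. So a frame of length $H=O(dL^{12}\tau)$ or $H=\tilde O(\mu^7\tau)$, respectively, succeeds with probability at least $1/2$, whatever the past.

Let the total arrival rate be $k/(4H)$, which is at least $N\lambda\tau/(4H)$. Lower rates are handled by adding dummy packets. The backlog at frame boundaries obeys $Q'=(Q-kS)^++A$, where $S$ indicates success and $A$ is Poisson with mean $k/4$. Hence
$$\mathbb E[Q'^2-Q^2\mid Q]\le2k^2-kQ/2.$$
The time-average backlog is therefore $O(k)$, and Little's law gives average delay $O(H)$. ∎

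Suppose nodes are placed independently, each with its own law, and every cell has bounded mean occupancy. This is the nonuniform version of the sparse regime of [1]. By a Chernoff bound, ignoring contacts with more than $O(L)$ nodes lowers $F(\tau)$ by at most $1/2$. Doubling the horizon restores it, so Theorem 5 holds with $G=O(L^{13})$.

## VII. A Network with a Polynomial Tradeoff

Arrange $n=N-1$ cells in a ring. Node $i\le n$ chooses cell $i$ or $i+1$ with equal probability. The last node roams and chooses a uniform cell. All choices are independent. Neighbors meet at rate $1/4$, the roaming node meets each other node at rate $1/n$, and $d=3$.

The arc that a ring node reaches by time $t$ without the roaming node has expected size at most $1+t/2$. Every journey to the roaming node uses a contact between it and this arc. Hence $F(t)\le(t+t^2/4)/n$.

Conversely, take an integer $m$ with $\sqrt n\le m\le n$, and let $k=\lceil m^2/n\rceil\le m$. The time to pipeline $k$ packets along $m$ ring nodes is the maximum of at most $2^{k+m}$ sums, each of at most $k+m$ independent exponential variables. It is therefore $O(m)$ with probability at least $3/4$. In a further $O(m)$ time, these nodes have $k$ contacts with the roaming node with probability at least $3/4$. So every ring node has $k$ disjoint journeys to the roaming node with probability at least $1/2$. Time reversal then gives $F(cm)\ge m^2/(4n)$ for a constant $c$.

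It follows that $\tau(\Lambda)=\Theta(\sqrt N+\Lambda N)$ for $\Lambda$ below a positive constant. By Theorems 1 and 5, the optimal delay is
$$\sqrt N+\lambda N^2$$
up to powers of $\log N$, for all rates up to $1/N$ divided by a power of $\log N$. Capacity is $O(1/N)$, since the roaming node receives $O(1)$ packets per unit time. Operating near capacity thus raises the delay from about $\sqrt N$ to about $N$, even with coding and knowledge of the future.

## VIII. Conclusion

For asynchronous cell networks with arbitrary IID mobility, the two-node function $F$ determines the broadcast capacity–delay tradeoff up to the factors in Theorem 5. Coding and knowledge of the future can improve on causal forwarding by no more than these factors and a constant. The near absence of a tradeoff found in [1] does not extend to all mobility laws.

We do not know whether the factor $N^\varepsilon$ can be made polylogarithmic. Our results also do not cover synchronous slots, mobility with memory, or efficient and distributed implementation.

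## Appendix

### A. Proof of Theorem 2

*1) Discretization.* Let $M$ be a power of two in $[12H,24H)$. Let $\omega_1,\omega_2,\dots$ be independent symbols, equal to $K$ with probability $(1-e^{-1})q_K$ and blank otherwise. Generate the contact types from the first Poisson($H$) nonblank symbols. The index $Y$ of the last one satisfies $\mathbb Ee^{Y/2}\le e^{2H}$, so $\mathbb E[Y;Y\ge M]\le1$.

Discard the journeys that use an index $M$ or higher. This loses at most one journey in expectation. The new means $\beta'$ therefore satisfy $\beta'(I)\ge\beta(I)/2\ge1$.

View a journey as a list of *elements*: its root, followed by its steps. Roots precede step $1$. Define:

- $m_{i,t}$, the probability given $\omega_{\le t}$ that some journey uses step $t$ immediately after element $i$;
- $m_t=\sum_im_{i,t}$, which is at most $1$ by disjointness;
- $g_i(z)$, the expected number of journeys with last element $i$ and end $z$, given the history up to $i$.

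For a history $h$ of length $t$, and a root or step $i\le t$, put
$$b_i(h)=\sum_zg_i(z)+\mathbb E\Big[\sum_{t'>t}m_{i,t'}\,\Big|\,h\Big].$$
Then $b_t(\omega_{\le t})=m_t$ and $b_\rho(\emptyset)=\beta'_\rho$.

A *configuration* $(h,y)$ gives each of these elements a weight $y_i\in[0,1]$. Its *mass* is $B(h,y)=\sum_iy_ib_i(h)$. For a next symbol $K$, define
$$B_K=\sum_iy_ib_i(hK),\qquad \theta(K)=\frac{\sum_iy_i\,m_{i,t+1}(hK)}{m_{t+1}(hK)},$$
with $0/0=0$. Averaging over the next symbol gives
$$B(h,y)=\mathbb E\big[B_K+\theta(K)\,m_{t+1}(hK)\big].\tag{4}$$

A *plain step* draws $K$ and sets $y_{t+1}=1$ with probability $\theta(K)$, and $y_{t+1}=0$ otherwise. It takes one unit of real time. Request each type $K$ at level $\theta(K)$, and simulate further contacts at rates $(1-\theta(K))q_K$. Take the first real or simulated contact as the symbol, or a blank if there is none, and set $y_{t+1}=1$ if it is real.

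If $\theta(K)>0$, then $K$ meets an element of positive weight. Starting from weights on $I$, every element of positive weight is therefore reached from $I$ by claimed contacts. This gives property 3.

Run plain steps from $x=(h,y)$ through step $M-1$. Let $c_{K,t}(x)$ be the expected value of $\theta(K)$ at step $t$, or $0$ if $t\le|h|$. Let $c_z(x)$ be the expected final value of $\sum_iy_ig_i(z)$. Given all the symbols, the mean of each new weight is a linear function of $y$, with nonnegative coefficients of sum at most $1$. So both quantities are linear in $y$, and
$$c_{K,t}\le1,\qquad c_z(\emptyset,y)\le f(z)\max_\rho y_\rho.\tag{5}$$
Set $a_\rho(K)=M^{-1}\sum_tc_{K,t}(\emptyset,\mathbf 1_\rho)$.

*2) Trials.* A *state* is a configuration of mass $1$. The initial state is $x_0=(\emptyset,\mathbf 1_I/\beta'(I))$. A *trial* from a state does the following at each step before $M$.

- For every symbol $K$ with $B_K\ge1$, it *offers* the state $(hK,(y,0)/B_K)$ with weight $\mathbb P(\omega_1=K)B_K$. This state needs no new real contact.
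- It takes a plain step. If the drawn symbol has $B_K\ge1$, it then sets all weights except the new one to zero.

At step $M$, it offers each node $z$ with weight $\sum_iy_ig_i(z)$ and ends.

The mass stays below $2$, and the weight offered in a step is at most the mass. By (4), the mass plus the weight offered so far is a martingale. So the total offered weight $\Omega$ has mean $1$, and the expected offers define a Markov kernel $Q$ from states to states or nodes. By linearity,
$$c_{K,t}(x)=\mathbb E[\theta(K)\text{ at step }t\text{ of a trial from }x]+(Qc_{K,t})(x),\qquad c_z=Qc_z.\tag{6}$$
At a node $z'$, we take $c_{K,t}=0$ and $c_z=\mathbf 1\{z=z'\}$.

We use the following tail bound twice. Suppose a nondecreasing adapted process has increments at most $a$, and its conditional expected remaining increase is always at most $b$. Then repeated use of Markov's inequality shows that its total increase exceeds $j(a+2b)$ with probability at most $2^{-j}$. In particular, $\mathbb E(\Omega-\ell)^+\le1/(2M)$ for some $\ell=O(\log M)$ with $\ell\geq1$.

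Lay the offers of a trial end to end, and draw an independent uniform point in $[0,\ell]$. If an offer covers this point, the trial *succeeds* with that offer and stops. The success probability is at least $(1-1/(2M))/\ell$. The outcome is $x'$ with probability at most $Q(x,x')/\ell$.

Give $x_0$, and recursively each state produced by a trial, its own infinite sequence of independent trials. The *true path* starts at $x_0$ and always follows the first successful trial. It has at most $M$ transitions, and each has probability at most $(1-1/(2M))^{-1}Q$. Its law is thus at most twice that of the $Q$-chain.

A trial is *relevant* if it belongs to a state on the true path and all earlier trials of that state fail. Let $\Sigma_{K,t}$ be the sum of $\theta(K)$ at step $t$ over the relevant trials. Each true state has at most $2\ell$ relevant trials on average. Wald's identity and (6) give
$$\mathbb E\Sigma_{K,t}\le4\ell\,c_{K,t}(x_0),\qquad \mathbb P(\text{the true path ends at }z)\le2c_z(x_0).\tag{7}$$
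The first bound holds from any state, and each trial contributes at most $1$. The tail bound therefore gives
$$\mathbb Ee^{4\gamma\Sigma_{K,t}}=O(1),\qquad\gamma=1/(100\ell).\tag{8}$$

*3) Running trials in parallel.* A trial may take a long time to fail, so we cannot run them one after another.

The *tentative path* follows, at each state, the earliest trial known to have succeeded. The *pending* trials are the unfinished trials of its states that precede these successes. If the path ends in a state, all unfinished trials of that state are also pending. Order the pending trials by state and then by index. A pending trial is relevant exactly when all earlier pending trials fail. Call it *eligible* if this event has conditional probability at least $1/2$. Only finitely many trials are eligible.

Stop when the tentative path ends at a node $z$ and is true with conditional probability at least $1/2$, and output a journey to $z$. Until then, with conditional probability at least $1/2$, some pending trial succeeds and the first such trial is eligible. By (5) and (7), the output ends at $z$ with probability at most $4c_z(x_0)\le8f(z)/\beta(I)$.

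The *clock* of a trial is the current length of its history. Let $w(j)$ be the largest power of two dividing $j$, with $w(0)=M$. A *round* chooses a value $j$ and advances all eligible trials with clock $j$ by $w(j)$ steps, in parallel. A trial that started at clock $j_0$ and now has clock $j$ satisfies
$$j-w(j)<j_0\le j.\tag{9}$$
This holds by induction, since $w$ at least doubles at each advance of an unfinished trial.

Let $x^*$ be the state of the last eligible trial, and $j^*$ the length of that state's history. We choose $j$ as follows.

(a) If some eligible clock is below $j^*$, choose the smallest. Call the round *decisive* if $x^*$ is on the true path. This has conditional probability at least $1/2$.

(b) Otherwise, (9) shows that each eligible clock is $j^*$ rounded up to a multiple of a power of two. There are at most $1+\log_2M$ such values. Call the round *decisive* if it advances the first pending trial that succeeds. Choose the value that makes this most likely. Its conditional probability is at least $1/(2+2\log_2M)$.

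For each $j$, there is at most one decisive round of each kind. One of kind (b) executes step $j+1$ of the true path, which happens once. One of kind (a) advances only relevant trials. After it, all unfinished relevant trials of states before $x^*$ have clocks above $j$. All other relevant trials start at $j^*>j$ or later. So no relevant trial has clock $j$ again.

The expected total length of the rounds is therefore
$$O(\log M)\sum_{j<M}w(j)=O(M\log^2M).$$
Abandon the run at a time $H_0$ equal to four times this bound. This happens with probability at most $1/4$.

*4) Load and peak request.* Condition on the information $\mathcal G$ at the start of a round. The advanced trials evolve independently. Each is relevant with probability at least $1/2$, and this event depends only on other trials.

The expected total request for $K$ at step $t$, over all rounds, is thus at most $2\mathbb E\Sigma_{K,t}$. Summing (7) over $t$ gives the load bound.

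For the same reason, the total request $X$ for $K$ at step $t$ of one round is bounded by a sum of independent terms in $[0,1]$ with conditional mean at most $2\mathbb E[\Sigma_{K,t}\mid\mathcal G]$. By Jensen's inequality and (8),
$$\mathbb Ee^{\gamma X}\le\mathbb E\exp\big(4\gamma\,\mathbb E[\Sigma_{K,t}\mid\mathcal G]\big)=O(1).$$
There are $O(H_0M)$ pairs of a round and a step. So (2) is at most $1/4$ for some $m=O(\log^2M)$.

Slow the procedure by the factor $m$. Simulate the points above height $m$ privately, and abandon the run if one of them is claimed. The result is a courier of duration $O(M\log^4M)$ that succeeds with probability at least $1/2$. ∎

### B. Proof of Lemma 3

Let $\eta$ be the minimum of $\nu_x(\mathcal H)$ over active nodes, and let $w=\lceil32/\eta\rceil$. Fix an active $x$ and consider $wk$ independent copies of its stopped probe. Stack their ordinary and final requests on two independent processes, as in Lemma 1. For a common length $H=\tilde O(T)$, this fails with probability at most $\eta/2$.

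Let $\mathcal C$ be the set of contacts of the second process with types in $\mathcal H$. Condition on $\mathcal C$, and use its members as roots. The reversed first process is still a contact process. It contains disjoint journeys to $x$, one for each probe that stopped in $\mathcal C$, and these are attached to distinct roots. If stacking fails, take the empty family.

Thus every $\beta_\rho\le1$. The sum $\sum_\rho\beta_\rho$ is at most $wk$ and has mean at least $\eta wk/2$. With probability at least $\eta/4$, it is at least $\eta wk/4\ge8k$.

For one packet, run the supply fleet scaled by $H/T$. The last contacts of its outputs form a Poisson collection $I$, with mean $q_KH/k$ for each $K\in\mathcal H$. Add fictitious contacts with means $(1-1/k)q_KH$, and give all contacts uniform time labels. The union has the law of $\mathcal C$. Given the union, each member lies in $I$ independently with probability $1/k$.

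If $\sum_\rho\beta_\rho\ge8k$, Chebyshev's inequality gives $\beta(I)\ge2$ with probability at least $3/4$. Whenever $\beta(I)\ge2$, run the courier of Theorem 2 for $x$. Its output starts in a root whose type has $\nu_x(K)>0$, and this root was reached from a supplier of $x$. So if the suppliers hold the packet, $x$ receives it with probability at least $3\eta/32$.

Averaged over $I$, this courier has load $O(LH/k)$, and it requests only types in $R_x$. Run these couriers for all active nodes together, using the same $I$. Their total request for any type is $O(\mu^3)$. After slowing by that factor, they form one courier of duration $\tilde O(\mu^3T)$ and load $\tilde O(\mu^3T/k)$.

Make $O(L/\eta)$ independent attempts for each of the $k$ packets. Apply Lemma 1 first to all the supply fleets and then to all the combined couriers. A union bound completes the proof. ∎

### C. Journeys for the Walkers in Lemma 4

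Before stage $j$, the numbers of unstopped walkers at the nodes are independent Poisson variables with means at most $k\delta_j(x)\le100k$. For each stage we construct a contact process independent of the past, and generate from it independent moves with the correct law. If the construction fails, we sample the missing moves separately. Concatenating the $\tilde O(1)$ processes then proves the claim used in Step 4.

*Direct stage.* Run the fleet scaled by $O(kL)$, using Lemma 1, and reverse time. This takes length $\tilde O(\mu^6T)$. W.h.p., every active $x$ is the start of at least as many journeys as it has walkers. The ends of these journeys are independent with law $P(x,\cdot)$. Assign distinct journeys to the walkers at random.

*Hub stage.* Each walker at an active node repeats its stopped probe until the final type lies in $\mathcal H$. W.h.p., $\tilde O(1)$ repetitions suffice for all walkers, and we allow no more. Final requests for heavy types and for types outside $\mathcal H$ are simulated privately.

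The total ordinary load is $\tilde O(\mu^3T)$, by the bound on regions. The total final load on a type $K\in\mathcal H$ that is not heavy is at most
$$\tilde O(k)\sum_x\delta_j(x)\,\nu_x(K)/q_K=\tilde O(T).$$
As in Lemma 1, the ordinary and final requests can w.h.p. be served from two independent processes of length $H=\tilde O(\mu^3T)$. Let $\Pi_1$ be the first.

To generate the second, run the supply fleet scaled by $kH/T$ on an independent contact process $\Pi_2$ of length $\tilde O(\mu^6T)$. Its outputs have Poisson counts with means $q_KH$, for $K\in\mathcal H$. With independent uniform time labels, they therefore have the law required of the second process on $\mathcal H$. Given their types, their starts are independent with laws $\sigma_K$. Each output is given to at most one walker.

A walker that is not stopped follows its probe's ordinary contacts in $\Pi_1$ to a member of the final type. It then follows the corresponding supply journey backwards, in the reversal of $\Pi_2$. These journeys are disjoint, and the moves have the prescribed law. Finally, $\Pi_1$ followed by the reversal of $\Pi_2$ is a contact process independent of the past. ∎
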